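# Linearity of the discovery probability characterizes the Pitman–Yor process among priors with infinitely many species

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical estimators of the probability of discovering a new species are linear in the frequency counts of the sample. So is the Bayesian estimator under the Pitman–Yor, or two–parameter Poisson–Dirichlet, process. We prove that no other species sampling prior with infinitely many atoms yields a linear estimator at all large sample sizes. The coefficients may depend arbitrarily on the frequency and on the sample size, and no regularity is required of the prior. Among discrete priors with infinitely many atoms, the same conclusion follows from linearity of a single $m$–step $k$–discovery, with $k\ge1$ or $m=k=0$, along any set of sample sizes whose reciprocals have infinite sum. We also classify the discrete priors with a linear new–species estimator that allow at least four, but boundedly many, species. Finally, we exhibit a further linear family with finitely many atoms and a diffuse component.

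*Key words and phrases:* Bayesian nonparametrics; Discovery probability; Good–Turing estimator; Linear estimators; Species sampling models; Two–parameter Poisson–Dirichlet process.

## 1 Introduction

A sample from a population of unknown composition, such as a community of animals or a library of gene transcripts, is usually summarized by its frequency counts. Let $\mathcal L_{j,n}$ be the number of species seen exactly $j$ times among $X_1,\dots,X_n$, and let $K_n=\sum_j\mathcal L_{j,n}$. Favaro, Lijoi and Prünster (2012) describe what further sampling will reveal through the *$[m:k]$–discovery* $U_{n+m}(k)$. This is the total population mass of the species that will have frequency $k$ after $m$ more observations. In particular, $U_n(0)$ is the probability that the next observation is a new species.

The frequentist theory of these quantities is built largely on *linear* estimators,

$$
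\sum_{j=1}^n a_n(j)\,\mathcal L_{j,n}. \tag{1}
$$

Examples are Turing's estimator $(k+1)\mathcal L_{k+1,n}/n$ (Good, 1953) and the estimators of Good and Toulmin (1956), Starr (1979) and Orlitsky et al. (2016). For the number of unseen species, linear estimators are minimax up to logarithmic factors (Polyanskiy and Wu, 2019).

The Bayesian nonparametric approach (Lijoi et al., 2007) derives all its estimators from one prior, which makes them coherent across sample sizes. Under the two–parameter Poisson–Dirichlet process, the estimators of Favaro et al. (2012) again have the form (1), though with coefficients quite unlike Turing's. For instance, the estimator of $U_n(0)$ uses $K_n$ and gives no special role to the species seen once. One would like to know which other coefficients can be obtained by changing the prior. For exponential families, the corresponding question leads to the characterization of conjugate priors by Diaconis and Ylvisaker (1979).

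We answer this question for species sampling. If the population has infinitely many atoms and the Bayesian estimator of $U_n(0)$ is linear for all large $n$, then the prior is a two–parameter Poisson–Dirichlet process. Thus only two free parameters remain of the whole array $a_n(j)$. For discrete priors with infinitely many atoms, linearity of any one $[m:k]$–discovery estimator with $k\ge1$ has the same consequence.

The closest earlier results restrict the information that a prediction may use. Regazzini (1978) and Lo (1991) characterize the Dirichlet process by a predictive distribution that combines a fixed measure with the empirical one; see also Lee et al. (2013). Zabell (1997) obtains the two–parameter family by assuming that the probability of a new species depends only on $(n,K_n)$, and that the probability of an old species depends only on $n$ and its own frequency. De Blasi et al. (2015) and Bacallado et al. (2017) treat such postulates for the Gibbs–type priors of Gnedin and Pitman (2006). Characterizations of another kind, through stick–breaking, are given by Pitman (1996) and Gil-Leyva et al. (2026).

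Linearity does not restrict the information used, since with generic coefficients the statistic (1) determines all the counts. Nor does it say how probability is divided among the old species. Zabell's second postulate by itself implies linearity, so our theorem contains his characterization.

Section 2 states the results and examines their assumptions. Section 3 applies them to classical estimators. All proofs are in the Appendix.

## 2 Linearity of the m–step k–discovery

### 2.1 Preliminaries

We work with a general species sampling model,

$$
X_i\mid\tilde P\ \overset{\text{iid}}{\sim}\ \tilde P,\qquad \tilde P=\sum_{i\ge1}w_i\,\delta_{Y_i}+\Big(1-\sum_{i\ge1}w_i\Big)P_0 . \tag{2}
$$

The random weights are nonnegative and satisfy $\sum_iw_i\le1$. The labels $Y_i$ are i.i.d. from a non–atomic $P_0$ and independent of the weights. We call $\tilde P$ *discrete* if $\sum_iw_i=1$ almost surely. Let $M\le\infty$ be the essential supremum of the number of atoms of $\tilde P$. Thus $M=\infty$ also covers a finite but unbounded number of atoms.

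A *configuration* is a vector $\lambda=(\lambda_1,\dots,\lambda_K)$ of positive integers, of size $|\lambda|=\sum_i\lambda_i$. The exchangeable partition probability function (EPPF) $p(\lambda)$ is the probability that the first $|\lambda|$ observations form a given partition with these block sizes. It is symmetric in the entries of $\lambda$, and it determines the law of the ranked weights (Pitman, 2006, Chapter 2). If $M=\infty$, it is strictly positive.

Under squared loss, the Bayesian estimators of the $[m:k]$–discovery and of its cumulative version are

$$
\widehat U_{n+m}(k)=\mathbb P\big[X_{n+m+1}\text{ occurs exactly }k\text{ times in }X_1,\dots,X_{n+m}\mid X_1,\dots,X_n\big]
$$

and $\widehat U_{n+m,k}=\sum_{i=0}^k\widehat U_{n+m}(i)$. An estimator is *linear at $n$* if it almost surely equals (1) for some nonrandom real coefficients. An intercept adds no generality, because $\sum_jj\mathcal L_{j,n}=n$.

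The two–parameter Poisson–Dirichlet process $\mathrm{PD}(\sigma,\theta)$, with $\sigma\in[0,1)$ and $\theta>-\sigma$, has EPPF

$$
p_{\sigma,\theta}(\lambda)=\frac{\prod_{i=1}^{K-1}(\theta+i\sigma)}{(\theta+1)_{|\lambda|-1}}\prod_{i=1}^K(1-\sigma)_{\lambda_i-1},
$$

where $(a)_n$ is the ascending factorial. It gives

$$
\widehat U_n(0)=\frac{\theta+\sigma K_n}{\theta+n}. \tag{3}
$$

More generally, Favaro et al. (2009) for $k=0$, and Favaro et al. (2012, Proposition 3) for $k\ge1$, show that

$$
\begin{aligned}
\widehat U_{n+m}(k)={}&\sum_{j=1}^k\mathcal L_{j,n}\binom m{k-j}\frac{(j-\sigma)_{k+1-j}\,(\theta+n-j+\sigma)_{m-k+j}}{(\theta+n)_{m+1}}\\
&+(\theta+\sigma K_n)\binom mk\frac{(1-\sigma)_k\,(\theta+n+\sigma)_{m-k}}{(\theta+n)_{m+1}},
\end{aligned} \tag{4}
$$

where terms with a vanishing binomial coefficient are omitted. All these estimators are linear.

Formula (3) also holds, with $\sigma=-a$ and $\theta=Ma$, when there are exactly $M$ species with symmetric Dirichlet weights of parameter $a>0$. We include the limit $a=\infty$ of equal weights, for which $\widehat U_n(0)=1-K_n/M$.

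### 2.2 Main results

We begin with the probability that the next observation is new.

**Theorem 1.** *Suppose that either $M=\infty$, or $\tilde P$ is discrete and $4\le M<\infty$. The following are equivalent.*

1. *$\widehat U_n(0)$ is linear at all sufficiently large $n$.*
2. *$\widehat U_n(0)$ is linear at every $n$.*
3. *Conditionally on not being a point mass, $\tilde P$ is a $\mathrm{PD}(\sigma,\theta)$ process if $M=\infty$, and has symmetric Dirichlet weights on exactly $M$ species, with a fixed parameter $a\in(0,\infty]$, if $M<\infty$.*

The conditioning is needed because prior mass on one–species populations affects only the configuration $(n)$, whose indicator is $\mathcal L_{n,n}$. When $M=\infty$, discreteness of $\tilde P$ is part of the conclusion.

For discrete priors, linearity at far fewer sample sizes is enough, and the new–species probability can be replaced by other discoveries. Call a set $S$ of positive integers *thick* if $\sum_{n\in S}1/n=\infty$, and *thin* otherwise.

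**Theorem 2.** *Let $\tilde P$ be discrete with $M=\infty$. Assume one of the following.*

*(a) For one pair $(m,k)$, with $m\ge0$ and $k\ge1$ or with $m=k=0$, either $\widehat U_{n+m}(k)$ or $\widehat U_{n+m,k}$ is linear at all $n$ in a thick set.*

*(b) For each $m$ in a thick set, $\widehat U_{n+m}(0)$ is linear at all $n$ in a thick set.*

*Then, conditionally on having at least three atoms, $\tilde P$ is a $\mathrm{PD}(\sigma,\theta)$ process. In particular, if $\tilde P$ has infinitely many atoms almost surely, each of (a) and (b) is equivalent to $\tilde P$ being a $\mathrm{PD}(\sigma,\theta)$ process.*

**Remark 1.** Three atoms cannot be replaced by two. If $\mathrm{PD}(\sigma,\theta)$ is mixed with any prior on two–species populations, then for $n\ge3$ the estimator $\widehat U_n(1)$ changes only by a multiple of $\mathcal L_{n-1,n}$. Theorem 2 does not cover $k=0$ at a single horizon $m\ge1$, and we leave that case open. □

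### 2.3 Priors with boundedly many atoms

The bound $M\ge4$ in Theorem 1 is sharp. Mix the equal–weight populations on two and on three species. Then $\widehat U_n(0)$ is a function of $(n,K_n)$ that vanishes at $K_n=3$. It is therefore a linear combination of $3-K_n$ and $\mathcal L_{n,n}$.

Discreteness cannot be dropped when $M<\infty$. The following priors belong to the contaminated Gibbs–type class of Camerlenghi et al. (2024), with the diffuse mass tied to the Dirichlet parameter.

**Proposition 3.** *Let $(D_1,\dots,D_M)$ be symmetric Dirichlet with parameter $a\in(0,\infty)$, and let*

$$
\tilde P=\frac1{1+a}\sum_{i=1}^MD_i\,\delta_{Y_i}+\frac a{1+a}\,P_0 .
$$

*Then, for every $n$,*

$$
\widehat U_n(0)=\frac a{1+a}\left(1+\frac{M-K_n+\mathcal L_{1,n}}{Ma+n}\right).
$$

This Bayesian estimator is linear and, like Turing's, singles out the species seen once. We do not classify all linear priors that have both a diffuse part and $M<\infty$.

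## 3 An application to classical estimators

Theorem 2 limits how often the linear and Bayesian approaches can agree.

**Corollary 4.** *Let $\tilde P$ be discrete with infinitely many atoms almost surely.*

*(a) If $a_n(1)-2a_n(2)+a_n(3)\ne0$ for all large $n$, then the statistic (1) equals $\widehat U_n(0)$ almost surely only for a thin set of $n$.*

*(b) Suppose that $\tilde P$ is not a $\mathrm{PD}(\sigma,\theta)$ process, and let $(m,k)$ be as in Theorem 2(a). For all $n$ outside a thin set, $\widehat U_{n+m}(k)$ has strictly smaller quadratic Bayes risk than the best linear estimator of $U_{n+m}(k)$.*

Part (a) applies to Turing's estimator of $U_n(0)$, to its add–constant versions, and to every nontrivial weighted average of Turing's estimator and (3) with fixed parameters. The two estimators can be very close. For the aerobic *Naegleria gruberi* library, Favaro et al. (2012) report $0.3608$ and $0.3613$, and Favaro et al. (2016) relate them asymptotically through smoothing. Nevertheless, no prior as in Corollary 4 produces such a weighted average at all large sample sizes.

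**Remark 2.** The add–one Turing rule comes close to being Bayesian. Let $\ell_1$ be the number of entries of $\lambda$ equal to one, and put

$$
f(\lambda)=\frac{\ell_1!\,\prod_i(\lambda_i-1)!}{(|\lambda|+1)!}.
$$

Used as if it were an EPPF, $f$ assigns probability $(\ell_1+1)/(n+2)$ to a new species. Its predictive probabilities add up to one at every configuration with $\ell_1\ge1$. They fail to do so only at $\ell_1=0$, where their sum is $(n+1)/(n+2)$. This is why samples without singletons play a separate role in the proof. □

## 4 Appendix

Exponents inside a configuration denote repetition, so that $(2^r,1^\ell)$ has $r$ twos and $\ell$ ones. Write $h(\lambda)=p(\lambda,1)/p(\lambda)$ for the value of $\widehat U_n(0)$ at $\lambda$.

The *extensions* $\lambda'$ of $\lambda$ are the $K+1$ vectors obtained by increasing one entry by one or by appending a one. The addition rule is $p(\lambda)=\sum_{\lambda'}p(\lambda')$. Applied to $(\lambda,j)$, it gives

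$$
p(\lambda,j+1)=p(\lambda,j)-\sum_{\lambda'}p(\lambda',j). \tag{5}
$$

We shall use the following *absorption principle*. Let $\mathcal A$ be a set of configurations that the growing sample cannot leave. Suppose that $p=Cp^*$ on $\mathcal A$, where $C>0$ and $p^*$ is an EPPF under which the sample enters $\mathcal A$ almost surely. Then, conditionally on entering $\mathcal A$, the partition has EPPF $p^*$. To see this, sum $p=Cp^*$ over the $t$–step extensions of a given partition that lie in $\mathcal A$, and let $t\to\infty$.

The first two lemmas use the following condition, with $q=2$ or $q=3$.

> $(\mathrm L_q)$: $M=\infty$ and, for all large $n$, $h(\lambda)=\sum_ia_n(\lambda_i)$ for every configuration of size $n$ with at least $q$ entries.

Under this condition $0<h<1$. Put $c_n=na_n(1)$ and $b_n(j)=a_n(j)-ja_n(1)$, so that $h(\lambda)=c_n+\sum_ib_n(\lambda_i)$ on these configurations.

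Fix $J\ge2$, write $\ell=n-Jr$, and define three affine functions of $r$ with a common slope:

$$
x_n=c_n+rb_n(J),\qquad y_n=x_n+b_n(2),\qquad z_n=x_n+b_n(J+1)-b_n(J).
$$

For integers $r\ge0$ with $\ell\ge1$, let

$$
u_n(r)=\frac{p(J^r,2,1^{\ell-1})}{p(J^r,1^\ell)},\qquad v_n(r)=r\,\frac{p(J+1,J^{r-1},1^\ell)}{p(J^r,1^\ell)},
$$

with $v_n(0)=0$. For large $n$ and $r+\ell\ge q$, the addition rule gives

$$
\ell u_n+v_n=1-x_n . \tag{6}
$$

Appending a singleton in each numerator and denominator gives

$$
x_nu_{n+1}=y_{n+1}u_n,\qquad x_nv_{n+1}=z_{n+1}v_n . \tag{7}
$$

When $\ell=0$, the quantity $v_n$ is still defined, equals $1-x_n$, and satisfies the second identity in (7).

**Lemma 5.** *Under $(\mathrm L_q)$ there are $\sigma\in[0,1)$ and $\theta\in\mathbb R$ such that, for all large $n$,*

$$
c_n=\frac{\theta+\sigma n}{\theta+n},\qquad b_n(2)=-\frac{\sigma}{\theta+n}.
$$

*Proof.* Take $J=2$, so that $y_n(r)=x_n(r+1)$, and write $\beta_n=b_n(2)$. Throughout, $n$ is large.

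*Step 1: rational interpolation.* Define

$$
A_n=(\ell+1)y_{n+1}-\ell z_{n+1},\qquad B_n=x_n(1+z_{n+1}-x_{n+1})-z_{n+1}.
$$

Both have degree at most one in $r$. Multiply (6) at $n+1$ by $x_n$, use (7), and subtract $z_{n+1}$ times (6) at $n$. This yields

$$
A_n(r)\,u_n(r)=B_n(r)\qquad\text{for integers }0\le r<n/2. \tag{8}
$$

For even $n$, the same computation at $r=n/2$ gives

$$
B_n(n/2)=x_n(n/2)\,u_{n+1}(n/2)>0 . \tag{9}
$$

By (8) and (9), $A_n\not\equiv0$ for even $n$.

Define rational functions of $r$ by $\bar u_n=B_n/A_n$ for even $n$ and $\bar u_n=y_n\bar u_{n-1}/x_{n-1}$ for odd $n$. Put $\bar v_n=1-x_n-\ell\bar u_n$. These functions have bounded degree, and they agree with $u_n,v_n$ at all but boundedly many integers in $[0,n/2)$. They therefore satisfy (7) and (8) identically in $r$.

Call an integer $r\ge1$ *exceptional* if $\bar v_n(r)\neq v_n(r)$ for some large $n\ge2r$, counting a pole as a disagreement. Since $x_n(r)$ and $z_{n+1}(r)$ are positive, (7) shows that the disagreement persists at all later $n$. Hence an exceptional $r$ is a root of $A_n$ for all large even $n$. There is thus at most one exceptional integer.

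Suppose that $A_n\equiv0$ for an odd $n=2r_0+1$. Then $B_n\equiv0$ by (8). At $r=r_0+1$ we have $\ell=-1$, so these two identities give $z_{n+1}=0$ and $x_n(1-x_{n+1})=0$ there. Since $x_{n+1}(r_0+1)=h(2^{r_0+1})<1$, we get $y_n(r_0)=x_n(r_0+1)=0$.

It follows that $A_{n-1}(r_0)=0$, and by (9) the function $\bar u_{n-1}$ has a pole at $r_0$. Then $(n-1-2r)\bar u_{n-1}$ does not vanish at $r_0$, so

$$
\bar v_{n-1}(r_0)\ne1-x_{n-1}(r_0)=v_{n-1}(r_0).
$$

Thus $r_0$ is exceptional, which can happen for only one $n$.

Consequently $\bar u_n=B_n/A_n$ for all large $n$. If $\bar u_n$ is nonconstant, then $A_n$ and $B_n$ have no common root. In that case (8) shows that $\bar u_n=u_n$ and $\bar v_n=v_n$ at every integer in $[0,n/2)$.

*Step 2: zeros and poles.* Let $G_n=\bar u_n/y_n$. Counted with multiplicity, $\bar u_n$ has at most one zero and one pole, and $G_n$ has at most one zero and two poles. By (7),

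$$
G_{n+1}(r)=G_n(r)\,\frac{x_n(r+1)}{x_n(r)} .
$$

If $\beta_n=0$, then $G_{n+1}=G_n$. Otherwise call $n$ *active* and let $\rho_n$ be the root of $x_n$. Positivity of $h$ gives $\rho_n\notin[0,\lfloor n/2\rfloor]$.

An active step multiplies $G_n$ by $(r-\rho_n+1)/(r-\rho_n)$, and there are two possibilities.

- If $\rho_n-1$ is a pole of $G_n$, that pole moves one unit to the right. It cancels the zero if it lands on it.
- Otherwise $G_n$ has no zero, because $\bar u_n=G_ny_n$ cannot have two. A zero is then *born* at $\rho_n-1$, together with a pole at $\rho_n$.

We claim that there are finitely many births. If not, every zero that is born is later cancelled. Consider a zero born at the point $t$ and cancelled at step $n$, so that $\rho_n=t$. The pole born with it has by then reached some $\alpha\ge t+1$, and each of $t+1,t+2,\dots,\alpha$ has been a root $\rho_i$.

If $t<0$, then $\alpha<0$, since no $\rho_i$ lies in $[0,1]$. Otherwise $t>(n-1)/2$ and $\alpha>(n+1)/2$. In either case $n-2\alpha$ and $n+1-2\alpha$ are nonzero and have the same sign.

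Now $\bar u_n$ is proportional to $(r-t)/(r-\alpha)$, so $B_n(t)=A_n(\alpha)=0$. As $x_n(t)=0$, the first equality gives $z_{n+1}(t)=0$. Since $z_{n+1}(1)>0$, step $n+1$ is active. With $t'=\rho_{n+1}-1$, the second equality reads

$$
(n+1-2\alpha)(\alpha-t')=(n-2\alpha)(\alpha-t).
$$

Hence $t'<\alpha$. The function $G_{n+1}$ is proportional to $1/(r-\alpha)$, so step $n+1$ gives birth to a zero at $t'$ that lies to the left of both poles. Poles move only to the right, so this zero is never cancelled. This contradiction proves the claim.

Cancellations are then also finite in number. For large $n$ we can write

$$
G_n=Q/F_n,\qquad Q(r)=Q_0+Q_1r .
$$

Here $Q$ is fixed, and $F_n$ is monic, coprime to $Q$, and of fixed degree at most two. Each active step moves one root of $F_n$ one unit to the right.

*Step 3: the motion of the roots.* We show that either no large $n$ is active, or

$$
\text{every large }n\text{ is active and }\rho_{n+1}=\rho_n+1. \tag{10}
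$$

Assume that infinitely many steps are active, so that $\deg F_n\ge1$.

*Case $\deg F_n=1$ and $Q_1=0$.* If $n$ is inactive, then $\bar u_n$ has a pole and no zero, so $B_n$ is constant. Since $x_n$ is constant, the definition of $B_n$ shows that $z_{n+1}$ is constant. Thus $n+1$ is inactive, and so are all later steps, contrary to assumption. Every large $n$ is therefore active, and (10) holds.

*Case $\deg F_n=1$ and $Q_1\ne0$.* At an active step, $\bar u_n=\beta_nQ$. Since $u_n(r)>0$ for all $r<n/2$, we have $\beta_nQ_1>0$. Using (6) at $r=0$ and $r=1$, we obtain

$$
v_n(1)=-\beta_n\{nQ_1+1-2Q(1)\}.
$$

This is negative for large active $n$, which is impossible.

*Case $\deg F_n=2$.* Every step is active, because $\bar u_n$ cannot have two poles. Write $F_n=(r-\alpha_n)(r-\rho_n+1)$, so that $\bar u_n=\beta_nQ/(r-\alpha_n)$. Since $u_n(0)>0$, we have $Q_0\ne0$. At each step

$$
(\alpha_{n+1},\rho_{n+1})=(\alpha_n,\rho_n+1)\quad\text{or}\quad(\alpha_{n+1},\rho_{n+1})=(\rho_n,\alpha_n+1).
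$$

Suppose that (10) fails. Then both poles move infinitely often and tend to $+\infty$. For large $n$ we have $\rho_n>(n-1)/2$. Also $\alpha_n+1>n/2$, because $\alpha_n+1=\rho_{n'}$ for some $n'>n$. As $\alpha_n+\rho_n-n$ is constant, both $\alpha_n$ and $\rho_n$ are $n/2+O(1)$. Each pole stays in a fixed coset of $\mathbb Z$, so the sequences

$$
\xi_n=2\alpha_n-n,\qquad \rho_n-\alpha_n,\qquad \alpha_{n+1}-\alpha_n
$$

take finitely many values.

From $\bar v_n(0)=0$ we get $1-x_n=-\beta_n(r+nQ_0/\alpha_n)$. Substitution gives

$$
\bar v_n=\frac{\beta_n\,r\,L_n(r)}{r-\alpha_n},\qquad L_n(r)=(1-2Q_1)(\alpha_n-r)+Q_1\xi_n+\frac{Q_0\xi_n}{\alpha_n}.
$$

Let $\zeta$ be the root of $z_{n+1}$. After cancelling the factor $r-\alpha_{n+1}$, the second identity in (7) becomes

$$
(r-t)L_{n+1}(r)=(r-\zeta)L_n(r)\qquad\text{for some }t\in\{\alpha_n,\rho_n\}.
$$

Thus $L_n(t)=0$ or $L_{n+1}=L_n$.

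If $L_n(t)=0$, then $Q_0\xi_n/\alpha_n$ belongs to a fixed finite set. It tends to zero, so $\xi_n=0$ once $n$ is large.

If $L_{n+1}=L_n$, the same reasoning gives $\xi_n/\alpha_n=\xi_{n+1}/\alpha_{n+1}$, that is, $\alpha_n/n=\alpha_{n+1}-\alpha_n$. The left side tends to $1/2$ and the right side takes finitely many values. Again $\xi_n=0$.

So $\alpha_n=n/2$ for all large $n$, and hence $\rho_n=\alpha_{n+1}=(n+1)/2$. Then $\bar v_n$ is a nonzero multiple of $r$, and (7) makes $z_{n+1}$ proportional to $x_n$. Therefore

$$
y_{n+1}=-\beta_{n+1}\ell/2,\qquad z_{n+1}=-\beta_{n+1}(\ell+1)/2 .
$$

This gives $A_n\equiv0$, contradicting Step 1.

*Step 4: conclusion.* By Step 3, $x_n(r)=s_n\{e_0+e_1(n-r)\}$ with $s_n>0$ and fixed $e_0,e_1$, where either $(e_0,e_1)=(1,0)$ or $e_1=1$. Then $y_{n+1}/x_n=s_{n+1}/s_n$, so (7) gives $u_n(0)=\omega s_n$ for a constant $\omega>0$. By (6) at $r=0$,

$$
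1/s_n=e_0+(e_1+\omega)n .
$$

The lemma follows with $\sigma=e_1/(e_1+\omega)$ and $\theta=e_0/(e_1+\omega)$. □

**Lemma 6.** *Assume $(\mathrm L_q)$. Conditionally on the sequence $(X_n)$ containing at least $q$ species, $\tilde P$ is a $\mathrm{PD}(\sigma,\theta)$ process.*

*Proof.* Take $N\ge q$ so large that $(\mathrm L_q)$ and Lemma 5 apply for $n\ge N$, and that $\theta+N>0$.

*Step 1: the remaining coefficients.* We prove by induction on $J\ge2$ that

$$
b_n(J)=-\frac{\sigma(J-1)}{\theta+n}\qquad\text{for }n\ge N+J. \tag{11}
$$

Lemma 5 gives the case $J=2$. Assume (11) for $J$, and let $r\ge1$ and $n\ge\max(N+J,Jr+q)$. Then

$$
(\theta+n)x_n=(\theta+n+1)y_{n+1}=\theta+\sigma(r+\ell).
$$

By (7), $(\theta+n)u_n(r)$ does not depend on $n$. Write it as $1-\sigma-\delta_r$, where $\delta_r<1-\sigma$ by positivity. By (6), $(\theta+n)v_n(r)=r(J-\sigma)+\ell\delta_r$. The second identity in (7) now yields

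$$
(\theta+n+1)(z_{n+1}-y_{n+1})=\frac{\delta_r\{\theta+\sigma n-\sigma(J-1)r\}}{r(J-\sigma)+(n-Jr)\delta_r}. \tag{12}
$$

The left side does not depend on $r$. If $\delta_1=0$, then $b_{n+1}(J+1)=b_{n+1}(J)+b_{n+1}(2)$ for $n\ge N+J$, which is (11) for $J+1$. Otherwise every $\delta_r$ is nonzero, and we derive a contradiction.

Suppose first that $\sigma>0$. The right side of (12) is the same rational function of $n$ for every $r$. If it were nonconstant, its only zero would be $(J-1)r-\theta/\sigma$, which depends on $r$. It is therefore constant, and equal to its limit $\sigma$. This gives

$$
\delta_r(\theta+\sigma r)=\sigma r(J-\sigma).
$$

Hence $\delta_r\to J-\sigma$, contradicting $\delta_r<1-\sigma$.

Suppose next that $\sigma=0$, so that $\theta>0$. By (12), there is a constant $c$ such that $b_n(J+1)=\theta/\{(\theta+n)(n+c)\}$ for large $n$. We now use (6) and (7) with $J+1$ in place of $J$. In this family

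$$
x_n=y_n=\frac{\theta(n+c+r)}{(\theta+n)(n+c)},\qquad z_{n+1}=\frac{\theta\{n+c+r+E(n)\}}{(\theta+n+1)(n+c+1)},
$$

where $E(n)$ does not depend on $r$. By (7), $u_n(r)=\omega_rx_n(r)$ for a constant $\omega_r$. By (6), $(\theta+n)(n+c)v_n(r)$ equals the polynomial

$$
W_r(n)=(\theta+n)(n+c)-\theta(n+c+r)\big[1+\omega_r\{n-(J+1)r\}\big].
$$

The second identity in (7) becomes

$$
(n+c+r)\{W_r(n+1)-W_r(n)\}=E(n)\,W_r(n). \tag{13}
$$

The case $r=1$ shows that $E$ agrees with a rational function at large integers. For each $r$, (13) is then an identity of rational functions.

For large $r$ we have $W_r(-c-r)=r(c+r-\theta)\ne0$, so $E(-c-r)=0$. Having infinitely many zeros, $E$ vanishes identically. By (13), each $W_r$ is then constant. But the quadratic coefficient of $W_r$ vanishes only if $\theta\omega_r=1$, and in that case its linear coefficient is $Jr\neq0$. This contradiction proves (11).

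*Step 2: identification of the prior.* Let $\mathcal A$ consist of the configurations with $K\ge q$ and $|\lambda|-\max_i\lambda_i\ge N$. This set is closed under extension. By (11),

$$
h(\lambda)=\frac{\theta+\sigma K}{\theta+|\lambda|}\qquad\text{on }\mathcal A,
$$

and in particular $\theta+\sigma q>0$. The function

$$
\bar p(\lambda)=\frac{\prod_{i=q}^{K-1}(\theta+i\sigma)}{\Gamma(\theta+|\lambda|)}\prod_{i=1}^K(1-\sigma)_{\lambda_i-1}
$$

is positive on $\mathcal A$ and satisfies the addition rule there. The ratio $\bar p(\lambda,j)/\bar p(\lambda)$ is a function $\phi_j(n,K)$ of $n=|\lambda|$ and $K$ alone.

We claim that $p(\lambda,j)/p(\lambda)=\phi_j(n,K)$ on $\mathcal A$. This holds for $j=1$. If it holds for $j$, then (5) gives

$$
\frac{p(\lambda,j+1)}{p(\lambda)}=\phi_j(n,K)-h(\lambda)\,\phi_j(n+1,K+1)-\{1-h(\lambda)\}\,\phi_j(n+1,K).
$$

The same computation for $\bar p$ identifies the right side as $\phi_{j+1}(n,K)$.

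Thus $R=p/\bar p$ does not change when an entry is appended to a configuration in $\mathcal A$. For $\lambda,\nu\in\mathcal A$, symmetry gives $R(\lambda)=R(\lambda,\nu)=R(\nu)$. So $R$ is a positive constant on $\mathcal A$.

For large $n$, the probability that the sample has frequencies $(n-N,1^N)$ is therefore

$$
\binom nNp(n-N,1^N)\asymp n^{-\theta-\sigma}.
$$

This probability tends to zero, because $n$ minus the largest frequency diverges almost surely once two species have appeared. Hence $\theta>-\sigma$, and $\bar p$ is proportional to $p_{\sigma,\theta}$ on $\mathcal A$. Almost surely, the sample enters $\mathcal A$ exactly when at least $q$ species appear. The absorption principle completes the proof. □

**Proof of Theorem 1.** Statement 3 implies statement 2 by (3) and its finite versions, since a one–species component changes only the coefficient of $\mathcal L_{n,n}$. Statement 2 implies statement 1. If $M=\infty$, statement 1 implies statement 3 by Lemma 6 with $q=2$.

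It remains to derive statement 3 from statement 1 when $\tilde P$ is discrete and $4\le M<\infty$. Now $p(\lambda)>0$ exactly when $K\le M$, and $h=0$ when $K=M$. Compare $(j+1,1,\nu)$ with $(j,2,\nu)$, where $\nu$ has $M-2$ entries. This shows that $a_n$ is affine on $\{1,\dots,n-M+1\}$ for large $n$.

Fix a large $N\ge M$. Let $\mathcal A$ consist of the configurations with $2\le K\le M$ whose second largest entry is at least $N$. On $\mathcal A$ we have $h(\lambda)=\gamma_n(M-K)$ for some $\gamma_n>0$. By (5) and induction,

$$
\frac{p(\lambda,j)}{p(\lambda)}=(M-K)\phi_j(n)\qquad\text{on }\mathcal A,
$$

where $\phi_1(n)=\gamma_n$ and $\phi_{j+1}(n)=\phi_j(n)-(1-\gamma_n)\phi_j(n+1)$.

Take $\lambda\in\mathcal A$ with two entries. Since $M\ge4$, the equality $p(\lambda,1,2)=p(\lambda,2,1)$ gives $\gamma_n\phi_2(n+1)=\phi_2(n)\gamma_{n+2}$. Hence

$$
\frac{\phi_2(n)}{\gamma_n\gamma_{n+1}}=1+\frac1{\gamma_{n+1}}-\frac1{\gamma_n}
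$$

is constant for $n\ge2N$. Thus $1/\gamma_n=\alpha+\varepsilon n$, with $\varepsilon\ge0$ by positivity. The recursion then gives

$$
\phi_j(n)=\prod_{i=0}^{j-1}\frac{1+i\varepsilon}{\alpha+(n+i)\varepsilon}.
$$

On $\mathcal A$, put

$$
\bar p(\lambda)=\frac{M!}{(M-K)!}\;\frac{\prod_{i=1}^K\prod_{t=0}^{\lambda_i-1}(1+t\varepsilon)}{\prod_{t=2N}^{|\lambda|-1}(\alpha+t\varepsilon)} .
$$

The ratio $R=p/\bar p$ is unchanged when an entry is appended within $\mathcal A$. So $R(\lambda)$ depends only on the two largest entries of $\lambda$. Any two configurations in $\mathcal A$ with two entries can be concatenated, because $M\ge4$. Hence $R$ is constant.

The addition rule now forces $\alpha=M$. Therefore $\bar p$ is proportional to the EPPF of symmetric Dirichlet weights with parameter $1/\varepsilon\in(0,\infty]$. Almost surely, the sample enters $\mathcal A$ exactly when $\tilde P$ is not a point mass, and the absorption principle applies. □

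For Theorem 2, let $\tilde P$ be discrete with $M=\infty$. For polynomials $f_1,\dots,f_K$ in a variable $s$ that vanish at zero, define

$$
p(f_1,\dots,f_K)=\mathbb E\sum_{i_1,\dots,i_K\text{ distinct}}\ \prod_{j=1}^Kf_j(w_{i_j}).
$$

An integer entry $t$ stands for $s^t$, which agrees with the EPPF. Since the weights add up to one,

$$
p\big(\mu,(1-s)f\big)=\sum_{\mu'}p(\mu',f), \tag{14}
$$

where the sum is over the extensions of $\mu$.

Call $t\mapsto\int_{(0,1]}s^{t-1}\eta(ds)$, $t\ge1$, a *moment sequence* if $\eta$ is a finite signed measure. As a function of any one integer entry, $p$ is a moment sequence. Shifts, linear combinations and products of moment sequences are moment sequences. For products, take the image of the product measure under multiplication.

The Müntz–Szász theorem states that $1$ and the powers $s^t$, with $t$ in a thick set, span a dense subspace of $C[0,1]$ (Rudin, 1987, Theorem 15.26). It follows that *a moment sequence that vanishes on a thick set vanishes identically*.

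**Lemma 7.** *Let $\tilde P$ be discrete with $M=\infty$, let $g$ be a polynomial with $g(0)=0$, and put $H(\lambda)=p(\lambda,g)/p(\lambda)$. Fix $k\ge0$. Suppose that, for all $n$ in a thick set $S$, $H$ agrees with a linear statistic on the configurations of size $n$ whose entries all exceed $k$. Then $H$ is linear at every $n$, on all configurations.*

*Proof.* Linearity at every $n$ is equivalent to the identities

$$
H(a,b,c,d,\nu)-H(a+b,c,d,\nu)-H(a,b,c+d,\nu)+H(a+b,c+d,\nu)=0 \tag{15}
$$

for all positive integers $a,b,c,d$ and all, possibly empty, $\nu$. They are clearly necessary. Conversely, by merging entries, they imply that $H(a,b,\nu)-H(a+b,\nu)$ depends on $\nu$ only through $|\nu|$. Splitting each entry of $\lambda$ into ones, a unit at a time, then gives $H(\lambda)=H(1^n)+\sum_ib_n(\lambda_i)$ for suitable $b_n$.

Fix the length of $\nu$ and clear the four denominators in (15). The left side becomes a moment sequence in each of $a,b,c,d$ and the entries of $\nu$. It vanishes when all these variables exceed $k$ and their sum lies in $S$. Varying $a$ first, it vanishes for every $a\ge1$ whenever the other variables exceed $k$. Varying those one at a time proves (15) in general. □

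**Proof of Theorem 2.** If $m=k=0$, apply Lemma 7 with $g(s)=s$, and then Theorem 1.

Under (b), apply Lemma 7 with $g(s)=s(1-s)^m$. It gives (15) for a thick set of $m$. As a function of $m$, the left side of (15) equals $\int(1-s)^m\eta(ds)$ for a finite signed measure on $(0,1)$. It therefore vanishes at $m=0$ as well, and Theorem 1 applies.

Now assume (a) with $k\ge1$. Let $T$ be the estimator in question and $S$ the thick set. A species of weight $s$ and current frequency $j\le k$ contributes a polynomial $g_j(s)$ to the expected discovery, with $g_j(0)=0$. Species of higher frequency contribute nothing. For both the plain and the cumulative estimator, $g_k(s)=s(1-s)^m$.

Put $H(\lambda)=p(\lambda,g_0)/p(\lambda)$. If all entries of $\mu$ exceed $k$, then

$$
T(\mu)=H(\mu),\qquad T(\mu,k)=H(\mu,k)+e(\mu),\qquad\text{where}\quad e(\mu)=\frac{p\big(\mu,s^{k+1}(1-s)^m\big)}{p(\mu,k)} .
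$$

By Lemma 7, $H$ is linear. Hence, for $n\in S$, we can write $(T-H)(\lambda)=\sum_id_n(\lambda_i)$, and this sum vanishes when all entries exceed $k$.

Let $\nu$ be nonempty, let $a,b$ and the entries of $\nu$ exceed $k$, and suppose that $n=a+b+|\nu|+k\in S$. Comparing $(a,b,|\nu|+k)$ with $(a+b,|\nu|+k)$ gives $d_n(a)+d_n(b)=d_n(a+b)$. Therefore

$$
e(a,b,\nu)=e(a+b,\nu).
$$

After clearing denominators, the argument of Lemma 7 extends this equality to all positive entries. Any two configurations of equal size with at least two entries are connected by such merges and splits. So $e(\mu)=e_{|\mu|}$ depends only on $|\mu|$, provided that $\mu$ has at least two entries.

For such $\mu$, define a finite measure $\eta_\mu$ on $(0,1)$ by $\int f\,d\eta_\mu=p(\mu,s^kf)$, and let $I_i=\int(1-s)^i\,d\eta_\mu$. Applying (14) $i$ times gives

$$
I_{i+m}-I_{i+m+1}=e_{|\mu|+i}\,I_i,\qquad i\ge0. \tag{16}
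$$

Since $M=\infty$, arbitrarily small atoms occur with positive probability in populations with at least three atoms. Thus $0$ is in the support of $\eta_\mu$: indeed, a population with $L$ atoms has one of weight at most $1/L$, and $L$ can be taken larger than the length of $\mu$. It follows that $I_i^{1/i}\to1$. By the Cauchy–Schwarz inequality, $I_{i+1}/I_i$ is nondecreasing, so it tends to one.

Let $\mu^*$ be another such configuration of the same size, with moments $I_i^*$, and put $R_i=I_i^*/I_i$. Both sequences satisfy (16), whence

$$
R_{i+m+1}-R_{i+m}=\Big(\frac{I_{i+m}}{I_{i+m+1}}-1\Big)(R_{i+m}-R_i).
$$

If $m=0$, then $R_i$ is constant. If $m\ge1$, each increment of $R_i$ is $o(1)$ times the sum of the preceding $m$ increments. By induction, the increments are $O(\delta^i)$ for every $\delta>0$. In either case $R_i$ has a limit $R$, and $I_i^*-RI_i=O(\delta^i)$ for every $\delta>0$.

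These differences are the moments of $\eta_{\mu^*}-R\eta_\mu$ in the variable $1-s\in(0,1)$. The Stieltjes transform in that variable therefore extends analytically to $\mathbb C\setminus\{0\}$. By the inversion formula, $\eta_{\mu^*}=R\eta_\mu$.

Since $p(\mu,j)=\int s^{j-k}\,d\eta_\mu$ for every $j\ge1$, the ratio $p(\mu,j+1)/p(\mu,j)$ depends only on $j$ and $n=|\mu|+j$. Denote it by $\pi_n(j)$. The addition rule gives

$$
h(\lambda)=\sum_i\Big\{\frac{\lambda_i}n-\pi_n(\lambda_i)\Big\}
$$

for every configuration with at least three entries. This is $(\mathrm L_3)$, and Lemma 6 gives the conclusion. The converse in the last assertion of the theorem follows from (4). □

**Proof of Proposition 3.** Put $\kappa=a/(1+a)$. Write $D_i=Z_i/Z$, where the $Z_i$ are independent gamma variables with shape $a$ and unit scale, and $Z=\sum_iZ_i$. Then $Z$ is independent of $(D_i)$ and $\mathbb EZ^n=(Ma)_n$.

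Let $\mu$ have $d\le M$ entries, all at least two. Each singleton in $(\mu,1^\ell)$ comes either from the diffuse part or from a distinct one of the other $M-d$ atoms. Hence, for small $t$,

$$
\sum_{\ell\ge0}(Ma)_{|\mu|+\ell}\,p(\mu,1^\ell)\frac{t^\ell}{\ell!}=\frac{M!}{(M-d)!}\,\mathbb E\Big[e^{\kappa tZ}\prod_{i\le d}\{(1-\kappa)Z_i\}^{\mu_i}\prod_{i>d}\{1+(1-\kappa)tZ_i\}\Big].
$$

The expectation factorizes. An index $i\le d$ contributes a constant multiple of $(1-\kappa t)^{-a-\mu_i}$. Since $(1-\kappa)a=\kappa$, an index $i>d$ contributes

$$
(1-\kappa t)^{-a}+(1-\kappa)at\,(1-\kappa t)^{-a-1}=(1-\kappa t)^{-a-1}.
$$

The series is thus proportional to $(1-\kappa t)^{-(Ma+|\mu|+M-d)}$. Comparing consecutive coefficients, with $n=|\mu|+\ell$, gives

$$
(Ma+n)\,h(\mu,1^\ell)=\kappa\,(Ma+n+M-d).
$$

As $d=K_n-\mathcal L_{1,n}$, this is the stated formula. □

**Proof of Corollary 4.** If equality in (a) held on a thick set, Theorem 2 would give (3). The statistic would then take the same value at $(3,1^{n-3})$ and $(2,2,1^{n-4})$ for all $n\ge4$ in that set. This contradicts the assumption on the coefficients.

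For (b), the excess Bayes risk of the best linear estimator is the squared $L^2$ distance from $\widehat U_{n+m}(k)$ to the span of the frequency counts. It vanishes only if $\widehat U_{n+m}(k)$ is linear at $n$, and Theorem 2 applies. □

## References

Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statistical Science* **32**, 487–500.

Camerlenghi, F., Corradin, R. and Ongaro, A. (2024). Contaminated Gibbs-type priors. *Bayesian Analysis* **19**, 347–376.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Transactions on Pattern Analysis and Machine Intelligence* **37**, 212–229.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* **7**, 269–281.

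Favaro, S., Lijoi, A., Mena, R.H. and Prünster, I. (2009). Bayesian non-parametric inference for species variety with a two-parameter Poisson–Dirichlet process prior. *Journal of the Royal Statistical Society Series B* **71**, 993–1008.

Favaro, S., Lijoi, A. and Prünster, I. (2012). A new estimator of the discovery probability. *Biometrics* **68**, 1188–1196.

Favaro, S., Nipoti, B. and Teh, Y.W. (2016). Rediscovery of Good–Turing estimators via Bayesian nonparametrics. *Biometrics* **72**, 136–145.

Gil-Leyva, M.F., Lijoi, A., Mena, R.H. and Prünster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *Journal of Mathematical Sciences* **138**, 5674–5685.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* **40**, 237–264.

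Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

Lee, J., Quintana, F.A., Müller, P. and Trippa, L. (2013). Defining predictive probability functions for species sampling models. *Statistical Science* **28**, 209–222.

Lijoi, A., Mena, R.H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika* **94**, 769–786.

Lo, A.Y. (1991). A characterization of the Dirichlet process. *Statistics and Probability Letters* **12**, 185–187.

Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* **113**, 13283–13288.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Advances in Applied Probability* **28**, 525–539.

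Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875, Springer.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Regazzini, E. (1978). Intorno ad alcune questioni relative alla definizione del premio secondo la teoria della credibilità. *Giornale dell'Istituto Italiano degli Attuari* **41**, 77–89.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw–Hill.

Starr, N. (1979). Linear estimation of the probability of discovering a new species. *Annals of Statistics* **7**, 644–652.

Zabell, S.L. (1997). The continuum of inductive methods revisited. In *The Cosmos of Science* (Earman, J. and Norton, J.D., Eds.), 351–385. University of Pittsburgh Press.
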